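# Graphs That No Anonymous Mixture of GFlowNets Can Build

Claude

*Autonomous unpublished manuscript*

## Abstract

A mixture of GFlowNets approximates every distribution over graphs when its index supplies a random feature to each node. Such an index both selects a component and gives the nodes identities. We ask what selection achieves alone, for a sampler that starts from the edgeless graph and may add edges in any order. On the one hand, it helps. For every $k$, three message-passing components approximate a target that stays at total variation distance at least $1/6$ from every single GFlowNet limited by the $k$-dimensional Weisfeiler–Leman test. On the other hand, it does not give universality. We exhibit a connected graph on $546$ nodes, a projective plane with one incidence removed, that no mixture of message-passing GFlowNets generates with probability above $1/2$. On $n$ nodes, the bound falls to $2^{-\lfloor n/546\rfloor}$. It holds for any index space and backward policy, and it survives look-ahead, graph-level memory, and attention with distance or random-walk encodings. Universality requires individual features on a linear number of nodes.

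## 1 Introduction

Suppose we wish to sample graphs on $n$ nodes in proportion to a reward $R$. A GFlowNet (Bengio et al., 2021) does so by adding one edge at a time, with a graph neural network (GNN) scoring the candidates. A message-passing GNN sees no more than the Weisfeiler–Leman (WL) test does, so it may be forced to give the same score to edges with very different consequences (da Silva et al., 2025).

To mitigate this, da Silva, Souza and Lahlou (2026a) consider *mixtures* of GFlowNets. In their discretely indexed (DI) mixtures, the network receives one embedding of the component's index. In the continuously indexed (CI) mixtures that they prove universal, the index consists of one random feature per node. This raises a question: **is mixing enough for universality, or must the index tell the nodes apart?**

The known counterexamples for GFlowNets do not settle this. They use prescribed state graphs, which force the sampler through an ambiguous state. A sampler that chooses its own edge order may avoid such states, and each component of a mixture needs to reach only one graph. The usual WL lower bounds do not settle it either, because a sampler can build a graph that it cannot recognize (Proposition 3.4). A negative answer requires a graph on which *every* edge order fails.

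We find one in a non-Desarguesian projective plane. When two incidences of a plane are missing, the two gaps look identical to the policy. In our plane, filling the wrong gap produces a non-isomorphic graph. In summary, our contributions are as follows.

1. We reduce the universality of message-passing mixtures to a reconstruction property of single edges, and show that these mixtures can build almost every graph.
2. We show that three message-passing components reach a target that no single $k$-WL GFlowNet approximates, whatever its backward policy.
3. We show that mixtures without node identities are not universal. Their error tends to one exponentially fast on a family of graphs of maximum degree $17$.
4. We deduce that $\Theta(n)$ nodes must receive their own features, so the construction of da Silva et al. (2026a) is optimal in this respect up to a constant factor.

All proofs are in Appendix A, and related works are discussed in Appendix B.

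## 2 Preliminaries

**Definitions.** States are simple graphs on $[n]$, and $s_o$ is the edgeless graph. A transition from $s$ either stops or adds any non-edge $f$, giving $s+f$. Targets are invariant under relabelling of the nodes. For a distribution $m$, we write $m(G)$ for the mass of the isomorphism class of $G$.

The *colour* of a node is its 1-WL (colour refinement) colour after $n$ rounds. By $k$-WL we mean the folklore version of the test. Two nodes are *twins* if exchanging them, and fixing all other nodes, is an automorphism.

**Mixtures of GFlowNets.** A mixture draws an index $\gamma\sim p_M$ and then follows a forward policy $p_F^{(\gamma)}$. We write $m$ for the law of its output. The mixed trajectory balance (MTB) condition of da Silva et al. (2026a) implies $m\propto R$. Our lower bounds concern $m$ alone, so they hold for all backward policies and posterior mixing distributions.

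A *message-passing mixture* uses policies
$$
p_F^{(\gamma)}(s,s+uv)\propto \exp\{\sigma(h(s,u,\gamma)+h(s,v,\gamma))\},\tag{1}
$$
with a stopping score given by a readout of the node embeddings. Here $\sigma$ is a real-valued function, and $h$ is a 1-WL GNN in which all nodes receive the same input, namely $\gamma$ and the number of edges of $s$.

## 3 Expressivity of Message-Passing Mixtures

A mixture can devote one component to each graph. Its expressivity therefore depends on which individual graphs a policy can build, and this is easiest to study backwards.

**Definition 3.1** (Recoverable edges). An edge $e$ of $G$ is *recoverable* if $G-e+f\cong G$ for every non-edge $f$ of $G-e$ whose endpoints have, in $G-e$, the same colours as those of $e$. A graph is *constructible* if it can be reduced to $s_o$ by successively deleting recoverable edges.

**Proposition 3.2** (Universality as edge recovery).

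1. Every target supported on constructible graphs is a limit of marginals of message-passing mixtures with one component per isomorphism class.
2. If $G$ has edges and none is recoverable, then $m(G)\le 1-n^{-2}$ for every message-passing mixture.

Hence these mixtures are universal on $n$ nodes if and only if every graph on $[n]$ other than $s_o$ has a recoverable edge.

This condition is mild. In particular, symmetric nodes alone never violate it.

**Remark 3.3** (Automorphisms are not an obstruction). Suppose colour classes were automorphism orbits. Take a node $u$ of minimum positive degree $\delta$ and any edge $uv$. If $\delta=1$, then $u$ is isolated in $G-uv$, and isolated nodes can be permuted freely. If $\delta\ge2$, only $u$ and possibly $v$ have degree $\delta-1$ in $G-uv$. Then either $uv$ is the only candidate, or every automorphism fixes $u$. In all cases the candidates form one orbit of pairs, so $uv$ would be recoverable.

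With the actual colours, large families remain constructible. For a graph $H$ on $[N]$, let $H(\ell)$ be obtained by attaching $\ell_v$ leaves to each node $v$. We allow additional isolated nodes.

**Proposition 3.4** (Constructible families).

1. The fraction of graphs on $[n]$ that are constructible tends to $1$.
2. For every graph $H$ on $[N]$, the graph $H(\ell)$ is constructible if all $\ell_v\ge N+1$.

In the second family, partly attached leaves serve as temporary identifiers. When $\ell$ is constant, these identifiers disappear from the finished graph. This lets a message-passing policy choose between graphs that $k$-WL cannot distinguish.

**Mixtures and single samplers.** By a *$k$-WL GFlowNet* we mean any Markov policy whose stopping probability agrees on states that $k$-WL does not distinguish. This includes every softmax policy whose scores are computed from $k$-WL colours.

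**Theorem 3.5** (Three components beat any WL dimension). For every $k\ge1$, there is a target $\pi$, with mass $1/3$ on each of three isomorphism classes, such that:

1. $\pi$ is a limit of marginals of message-passing mixtures with three components;
2. every $k$-WL GFlowNet has $\mathrm{TV}(m,\pi)\ge 1/6$.

Intuitively, every route to one target graph passes through a state that looks like another target graph. A single policy cannot tell whether to stop there, while a component knows which graph it set out to build.

## 4 Limits of Anonymous Mixtures

Section 3 suggests that mixing might suffice for universality. We now show that it does not, even for policies much stronger than (1).

### 4.1 Anonymous Mixtures

In a node-labelled graph, let $\omega(x,y)$ record, for every finite sequence of (label, degree) pairs, the number of walks from $x$ to $y$ whose nodes carry that sequence. This determines the distance from $x$ to $y$. It also determines the $(x,y)$ entry of every power of the adjacency, Laplacian and random-walk matrices.

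Let $\chi_0(x)$ be the label of $x$, and set
$$
\chi_{j+1}(x)=\Big(\chi_j(x),\ \{\!\{(\omega(x,y),\chi_j(y)) : y\in[n]\}\!\}\Big).
$$
We write $s\approx s'$ if the two graphs have the same multiset of values of $\chi_j$ for every $j$. Finally, $s^{uv}$ denotes $s$ with two fixed new labels placed on $u$ and $v$, respectively.

**Definition 4.1** (Anonymous mixture). Two non-edges of a labelled graph $s$ are *aliased* if they can be written as $uv$ and $u'v'$ so that
$$
s^{uv}\approx s^{u'v'}\qquad\text{and}\qquad (s+uv)^{uv}\approx(s+u'v')^{u'v'}.
$$
A mixture is *$r$-anonymous* if the following conditions hold.

1. Each $\gamma$ fixes a labelling of the nodes that is constant outside a set of at most $r$ *tagged* nodes.
2. Conditionally on $\gamma$ and on the trajectory so far, aliased non-edges are added with equal probability.

Message-passing mixtures are $0$-anonymous, whether the index is discrete or continuous. They remain so under each of the following extensions:

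- virtual nodes, or attention between nodes with distance or random-walk encodings;
- rerunning the network for each candidate edge with its endpoints marked (M. Zhang et al., 2021);
- look-ahead at the child state (da Silva et al., 2025);
- arbitrary graph-level memory of the trajectory;
- masks depending on the number of edges, such as the length-based strata of da Silva et al. (2026a).

### 4.2 A Projective Plane with a Missing Incidence

The incidence graph of a projective plane of order $q$ is bipartite and $(q+1)$-regular, with $q^2+q+1$ nodes on each side. Any two nodes on the same side have exactly one common neighbour.

**Lemma 4.2** (Any two gaps are aliased). Let $e\ne e'$ be edges of the incidence graph $X$ of a finite projective plane. Let $s$ be the disjoint union of $X-e-e'$, with a constant label, and an arbitrary labelled graph. Then $e$ and $e'$ are aliased in $s$.

In a Desarguesian plane all edges are equivalent, so either choice gives the same graph up to isomorphism. We need a plane with an exceptional edge.

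**Example 4.3** (The graph $G^\star$). Fix $\theta\in\mathbb F_4\setminus\{0,1\}$. Following Knuth (1965), equip $D=\mathbb F_4^2$ with the product
$$
(a,b)\circ(c,d)=(ac+\theta b^2d,\ bc+a^2d).
$$
The lines $y=\mu\circ x+\beta$ and $x=\beta$, for $\mu,\beta\in D$, make $D^2$ an affine plane of order $16$. Let $X$ be the incidence graph of its projective completion. Let $e_0$ be the edge joining the line at infinity to the common point of the vertical lines. We set $G^\star=X-e_0$. This graph is connected and has $546$ nodes, $4640$ edges and maximum degree $17$.

**Lemma 4.4** (The gap matters). In Example 4.3, $X-e\not\cong G^\star$ for every edge $e\neq e_0$.

Whichever edge $e$ a sampler leaves for last, it reaches $X-e_0-e$ before completing $G^\star$. By Lemma 4.2 it is then as likely to add $e_0$ as $e$, and by Lemma 4.4 adding $e_0$ is an error. Our main result shows that these errors accumulate, however the sampler interleaves its work on several copies.

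**Theorem 4.5** (Anonymous mixtures are not universal). Let $t=\lfloor n/546\rfloor\ge1$, and let $G_n$ consist of $t$ disjoint copies of $G^\star$ together with isolated nodes. Every $r$-anonymous mixture satisfies
$$
m(G_n)\le 2^{\,r-t}.
$$
Moreover, the expected number of connected components of its output that are isomorphic to $G^\star$ is at most $t/2+r$.

**Corollary 4.6** (Linearly many nodes need features). For every $\varepsilon>0$, there is a strictly positive target $\pi$ such that $\mathrm{TV}(m,\pi)\ge 1-2^{r-t}-\varepsilon$ for all $r$-anonymous mixtures. In particular, if $r<\lfloor n/546\rfloor$, there is a positive reward for which MTB has no $r$-anonymous solution.

By contrast, features on all $n$ nodes give universality (da Silva et al., 2026a, Proposition C.5).

## 5 Conclusions

We separated the two roles of a mixture's index. Selecting a component gives expressivity that no fixed WL dimension can replace, and it suffices for almost every graph. Universality, however, requires the index to mark a linear number of nodes.

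Our bound for mixtures does not cover $k$-WL policies with $k\ge2$, or memory stored at individual nodes. Its exponential form also uses disconnected graphs; for connected graphs we prove only the bound $1/2$. We leave open whether mixtures of $k$-WL policies are universal for some fixed $k$.

## A Proofs

### A.1 Proof of Proposition 3.2

**Part 1.** Index the components by the isomorphism classes in the target's support. Only finitely many inputs occur, so we can choose $h$ to output a one-hot encoding of the triple (index, number of edges, colour) (Xu et al., 2019). The sum in (1) then determines the index, the number of edges, and the unordered pair of endpoint colours.

For the component assigned to $G$, fix a chain $s_o=G_0\subset\dots\subset G_J=G$ in which $G_{j+1}=G_j+e_j$ and $e_j$ is recoverable in $G_{j+1}$. At a state with $j<J$ edges, give score $\Lambda$ to the non-edges whose endpoint colours are those of $e_j$ in $G_j$. At a state with $J$ edges, give score $\Lambda$ to stopping. Give score $0$ to all other actions.

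From a copy of $G_j$ with $j<J$, an action of score $\Lambda$ is available, and every such action leads to a copy of $G_{j+1}$. As $\Lambda\to\infty$, the output is therefore isomorphic to $G$ with probability tending to one. By equivariance, its law is uniform within each isomorphism class. It remains to weight the components by their target masses.

**Part 2.** Condition on $\gamma$ and on reaching a state $s$ with one edge fewer than $G$. Partition the non-edges of $s$ by their endpoint colours. The policy is constant on each part.

Suppose a part contains $f$ with $s+f\cong G$. Since $f$ is not recoverable in $s+f$, the part also contains $f'$ with $s+f'\not\cong G$. Each part has fewer than $n^2$ elements, so the next state is a copy of $G$ with probability at most $1-n^{-2}$.

Finally, if every graph other than $s_o$ has a recoverable edge, then every graph is constructible by induction. This gives the equivalence. ∎

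### A.2 Proof of Proposition 3.4

We use the following criterion. An edge $uv$ is recoverable if, in $G-uv$, every other node with the colour of $u$ is a twin of $u$, and likewise for $v$. Indeed, all permutations within these colour classes are then automorphisms, so the candidate pairs form one orbit.

**Part 1.** Call a graph with a chosen set of *hubs* *tame* if the hubs have distinct degrees, all larger than the degrees of the other nodes. In a tame graph, each hub has a colour of its own. The colour of any other node determines its set of hub neighbours and its number of non-hub neighbours. It follows that:

$(\ast)$ If the non-hubs of a tame graph induce at most one star together with isolated nodes, then nodes of equal colour are twins.

Let $w=\lfloor3\log_2n\rfloor$, and take the $w$ nodes of highest degree as hubs. Babai, Erdős and Selkow (1980) show that almost every graph is then tame, and that its non-hubs have pairwise distinct sets of hub neighbours. In almost every graph, the hubs also have degree above $2w^2$. Name them $z_1,\dots,z_w$ in order of increasing degree, and delete edges as follows.

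1. Delete the edges between non-hubs. The graph stays tame and all colours stay distinct.
2. For $i=1,\dots,w$, delete edges from $z_i$ to non-hubs until $z_i$ has degree $2wi$. The graph stays tame, since non-hubs now have degree at most $w$.
3. Delete the edges between hubs. The degree of $z_i$ stays in $(2wi-w,\,2wi]$, so the graph stays tame.
4. For $i=1,\dots,w$, stop regarding $z_i$ as a hub and delete its edges. The graph stays tame, and the only edges between non-hubs form a star at $z_i$.

Every deleted edge meets the criterion, directly in step 1 and by $(\ast)$ in steps 2–4.

**Part 2.** Order the nodes of $H$ so that $\ell_1\le\dots\le\ell_N$. For $v=1,\dots,N$, delete leaf edges at $v$ until $v+1$ remain. After each deletion, $v$ has more leaves than every earlier node and fewer than every later one. Nodes of $H$ keep degree at least two, so $v$ is identified by its number of degree-one neighbours. The other endpoint is isolated, and the criterion applies.

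The nodes of $H$ now have distinct numbers of leaves, so the edges of $H$ can be deleted in any order. What remains is a union of stars of distinct sizes, which we delete from smallest to largest. After each deletion, one endpoint is isolated. The other has a unique colour, is an end of the only isolated edge, or is isolated. The criterion applies in each case. ∎

### A.3 Proof of Theorem 3.5

We use the bijective pebble game. In each round, Spoiler lifts a pair of pebbles, Duplicator presents a bijection between the two graphs, and Spoiler places the pair on a node and its image. Duplicator wins if the pebbles always define a partial isomorphism. Two graphs are indistinguishable by $k$-WL if and only if Duplicator wins with $k+1$ pairs (Cai et al., 1992; Hella, 1996).

**Two base graphs.** We recall a standard variant of the Cai–Fürer–Immerman graphs (see Roberson, 2022), with the properties we need. Let $d=k+4$. The nodes of $H$ are the pairs $(a,S)$ with $a\in[d]$, $S\subseteq[d]\setminus\{a\}$ and $|S|$ even. Nodes $(a,S)$ and $(b,T)$ are adjacent when $a\neq b$ and $(b\in S\Leftrightarrow a\in T)$. Define $H'$ in the same way, except that $|S|$ is odd when $a=1$.

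For a graph $F$ on $[d]$ with neighbourhoods $N_F(a)$, put $\phi_F(a,S)=(a,S\triangle N_F(a))$. This map preserves the adjacency rule.

*(a) $H$ has a $d$-clique and $H'$ has none.* The nodes $(a,\emptyset)$ form a clique in $H$. A $d$-clique in $H'$ would list the neighbourhoods of a graph on $[d]$ with exactly one node of odd degree.

*(b) $H$ is transitive on ordered edges, and hence on nodes.* Given adjacent $(a,S)$ and $(b,T)$, form $F$ by joining $a$ to $S$ and $b$ to $T$, and then adding a perfect matching on the nodes of odd degree. All degrees of $F$ are even, so $\phi_F$ is an automorphism of $H$. It sends the given edge to $((a,\emptyset),(b,\emptyset))$. Permutations of $[d]$ act transitively on edges of this form.

*(c) Duplicator wins on $H,H'$ with $d-1$ pairs.* She maintains a graph $F$ such that the pebbles agree with $\phi_F$. Call an index $a$ *correct* if its degree in $F$ is odd for $a=1$ and even otherwise. Pebbled indices are correct. After a pair is lifted, at least two indices are unpebbled. If $a$ is correct, let $F_a=F$. Otherwise, obtain $F_a$ by toggling the edge between $a$ and another unpebbled index. She presents the bijection $(a,S)\mapsto\phi_{F_a}(a,S)$. Since $F_a$ and $F$ have the same neighbourhoods at pebbled indices, the invariant is preserved.

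**The target.** Let $N$ be the number of nodes of $H$, and take $\ell\equiv N+2$. Put $T_0=H(\ell)$. Obtain $T_1$ from $H'(\ell)$ by deleting an edge of $H'$, and $T_2$ from $H'(\ell)$ by deleting a leaf edge. Let $\pi$ give mass $1/3$ to each. All three are constructible by Proposition 3.4, so Proposition 3.2 gives the first claim.

**The lower bound.** By (b), $T_0$ has two parents up to isomorphism: $P_1$, which lacks an edge of $H$, and $P_2$, which lacks a leaf edge.

The strategy in (c) extends to $H(\ell)$ and $H'(\ell)$. Duplicator treats a pebble on the $i$th leaf of a node as a pebble on that node, and maps it to the $i$th leaf of the node's image. Let Spoiler keep two of the $k+3$ pairs on the edge deleted to form $T_i$. Their partners lie on an edge of the same kind in $T_0$. Duplicator then wins on $P_i,T_i$ with the other $k+1$ pairs. A $k$-WL GFlowNet thus stops with the same probability $\alpha_i$ on $P_i$ and $T_i$.

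The graphs $P_1,P_2,T_1,T_2$ are pairwise non-isomorphic. Only $P_2$ and $T_2$ have an isolated node. Only $P_1$ and $P_2$ have a $d$-clique: by (b), we may take the edge missing from $P_1$ outside the clique in (a).

Let $\rho_i$ and $\rho_i'$ be the probabilities of visiting a copy of $P_i$ and of $T_i$. The four graphs have equally many edges, so these four probabilities sum to at most one. Also,
$$
m(T_0)\le\sum_{i=1}^2\rho_i(1-\alpha_i),\qquad m(T_i)=\rho_i'\alpha_i\quad(i=1,2).
$$
Put $\mu=\min\{m(T_0),m(T_1),m(T_2)\}$. The mass outside the support of $\pi$ is at least
$$
\sum_{i=1}^2\big(\rho_i\alpha_i+\rho_i'(1-\alpha_i)\big)\ \ge\ \sum_{i=1}^2\min\{\rho_i,\rho_i'\}\ \ge\ \min\{\rho_1+\rho_2,\ \rho_1',\ \rho_2'\}\ \ge\ \mu .
$$
Therefore $\mathrm{TV}(m,\pi)\ge\max\{\mu,\,1/3-\mu\}\ge1/6$. ∎

### A.4 Proof of Lemma 4.2

We place both gaps on a hexagon and show that reflecting the hexagon preserves everything the refinement computes. The reflection need not extend to an automorphism of $X$.

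Let $q$ be the order of the plane, and let $\mathrm{dist}$ denote distance in $X$. Distinct nodes on the same side are at distance $2$, and non-adjacent nodes on opposite sides are at distance $3$. There are no $4$-cycles.

**Step 1: a hexagon.** Some endpoint of $e$ is within distance two of some endpoint of $e'$, so both edges lie on a path with at most four edges. Extend it to a path $c_0,\dots,c_4$. The common neighbour $c_5$ of $c_0$ and $c_4$ is neither $c_1$ nor $c_3$, as there are no $4$-cycles. Hence $C=(c_i)_{i\in\mathbb Z_6}$ is a hexagon.

Write $e=c_ac_{a+1}$ and $e'=c_bc_{b+1}$. The reflection $\rho(i)=a+b+1-i$ exchanges these two edges.

**Step 2: types.** A node outside $C$ has at most one neighbour on $C$. We can therefore partition the nodes into fourteen *types*:

- the six singletons $\{c_i\}$;
- the six sets $N_i$ of nodes outside $C$ adjacent to $c_i$, each of size $q-1$;
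- the two sets $O_i$, with $i$ taken modulo $2$, of nodes on the side of $c_i$ with no neighbour on $C$, each of size $(q-1)^2$.

The neighbours of a node are distributed as follows.

| Node | Neighbours |
|---|---|
| $c_i$ | $c_{i-1}$, $c_{i+1}$, and all of $N_i$ |
| $x\in N_i$ | $c_i$, one node of $N_{i+3}$, and $q-1$ nodes of $O_i$ |
| $x\in O_i$ | one node of each of $N_i,N_{i+2},N_{i+4}$, and $q-2$ nodes of $O_{i+1}$ |

For the second row, $x$ is on the side of $c_{i-1}$, $c_{i+1}$ and $c_{i+3}$. Its unique common neighbour with $c_{i\pm1}$ is $c_i$, and its unique common neighbour with $c_{i+3}$ lies outside $C$. Its other neighbours have no neighbour on $C$. For the third row, $x$ has exactly one common neighbour with each of $c_i,c_{i+2},c_{i+4}$, and these three nodes lie outside $C$.

Let $\rho$ act on types through their indices. The sizes and the table are invariant under this action, and $\rho$ preserves whether two types lie on the same side. Write $x\sim x'$ when the type of $x'$ is the image of the type of $x$. If $x\sim x'$, then:

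(i) $\mathrm{dist}(x,c_i)=\mathrm{dist}(x',c_{\rho(i)})$ for all $i$;

(ii) there is a bijection $y\mapsto y'$ of the nodes of $X$ such that $y\sim y'$ and $\mathrm{dist}(x,y)=\mathrm{dist}(x',y')$ for all $y$.

Indeed, the sizes and the table determine how many nodes of each type lie at each distance from $x$.

**Step 3: walk counts.** Let $(u,v)=(c_a,c_{a+1})$ and $(u',v')=(c_{\rho(a)},c_{\rho(a+1)})$. Let $(Y,Y')$ be either of the pairs
$$
\big((X-e-e')^{uv},\ (X-e-e')^{u'v'}\big),\qquad \big((X-e')^{uv},\ (X-e)^{u'v'}\big).
$$
In both cases, $Y$ differs from $X$ only by deleted edges and labels on $C$, and $Y'$ differs from $X$ by their images under $\rho$.

Let $A$ be the adjacency matrix of $X$, and let $E_{ij}$ be the matrix unit at $(c_i,c_j)$. Walks in $Y$ with a prescribed sequence of labels and degrees are counted by a matrix
$$
Q_0A_YQ_1\cdots A_YQ_L,
$$
where $A_Y$ is the adjacency matrix of $Y$ and each $Q_j$ projects onto the nodes with a given label and degree. All nodes outside $C$ share their label and degree. Each factor is therefore a linear combination of $I$, $A$ and the $E_{ij}$. The corresponding factor for $Y'$ is obtained by replacing each $E_{ij}$ with $E_{\rho(i)\rho(j)}$.

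Expand the product. The $(x,y)$ entry of each resulting word is either $(A^{l})_{xy}$ or has the form
$$
(A^{l_0})_{x,c_{i_1}}\,(A^{l_1})_{c_{j_1},c_{i_2}}\cdots(A^{l_p})_{c_{j_p},y}.
$$
Entries of powers of $A$ depend only on distance. To see this, let $J_0$ and $J_1$ be the indicator matrices of pairs on the same side and on opposite sides. Then $A^2=qI+J_0$ and $AJ_i=(q+1)J_{1-i}$, so every power of $A$ lies in the span of $I,A,J_0,J_1$. Together with (i), this gives
$$
\omega_Y(x,y)=\omega_{Y'}(x',y')\quad\text{whenever } x\sim x',\ y\sim y',\ \mathrm{dist}(x,y)=\mathrm{dist}(x',y').\tag{2}
$$

**Step 4: refinement.** Let $W$ be the rest of $s$. Write $\chi_j$ and $\chi_j'$ for the refinements of $Y\sqcup W$ and $Y'\sqcup W$. We claim that $\chi_j(x)=\chi'_j(x')$ whenever $x\sim x'$, and that $\chi_j(z)=\chi_j'(z)$ for $z\in W$.

This holds for $j=0$. Assume it for $j$, and note that there are no walks between $W$ and the plane.

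- If $x\sim x'$, extend the bijection in (ii) by the identity on $W$. By (2), it matches the multisets defining $\chi_{j+1}(x)$ and $\chi'_{j+1}(x')$.
- If $z\in W$, use the identity on $W$ and any bijection of the plane with $y\sim y'$. It matches the multisets defining $\chi_{j+1}(z)$ and $\chi'_{j+1}(z)$.

This proves the claim. Since $\rho$ preserves the sizes of types, $Y\sqcup W\approx Y'\sqcup W$. The two choices of $(Y,Y')$ give the two conditions for aliasing. ∎

### A.5 Proof of Lemma 4.4

The product on $D$ is biadditive and has identity $(1,0)$. For fixed $(a,b)\neq(0,0)$, it is $\mathbb F_4$-linear in $(c,d)$ with determinant $a^3+\theta b^3$. This is nonzero, because $a^3,b^3\in\{0,1\}$ and $\theta\notin\{0,1\}$. Thus $D$ is a semifield. It is not a field, since
$$
(\theta,0)\circ(0,1)=(0,\theta^2)\neq(0,\theta)=(0,1)\circ(\theta,0).
$$

A line is a *translation line* if the elations with that axis act transitively on the points off it. Translation points are defined dually. We use a classical fact (Hughes and Piper, 1973, Chapter VI): the plane over a finite semifield that is not a field has exactly one translation line and exactly one translation point. They are the line at infinity and the common point of the vertical lines. Uniqueness holds because a second one would make the plane Moufang, and finite Moufang planes are Desarguesian.

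An automorphism of $X$ is either a collineation or a duality of the plane. A collineation fixes this point and this line, and a duality exchanges them. Every automorphism therefore fixes the edge $e_0$.

Now consider an isomorphism from $X-e$ to $X-e_0$. It sends the endpoints of $e$ to those of $e_0$, since these are the only nodes of degree $16$. It is thus an automorphism of $X$ sending $e$ to $e_0$, which forces $e=e_0$. ∎

### A.6 Proof of Theorem 4.5

It suffices to prove both bounds conditionally on $\gamma$. For a non-edge $f$ of a state $s$, let $K(f)$ be the connected component of $s+f$ containing $f$. Call $f$

- *good* if $K(f)\cong G^\star$ and $K(f)$ has no tagged node;
- *bad* if $K(f)\cong X-e$ for some $e\ne e_0$.

By Lemma 4.4, no non-edge is both.

**Good steps are no more likely than bad ones.** Let $f$ be good, and let $f^*$ be the pair of degree-$16$ nodes of $K(f)$. Identify $K(f)$ with $X-e_0$. Then $f^*=e_0$, $f=e$ for some $e\neq e_0$, and $s$ is the disjoint union of an untagged $X-e_0-e$ and another graph. By Lemma 4.2, $f$ and $f^*$ are aliased.

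Every edge of $X$ lies on a hexagon, so $X-e$ is connected. Hence $K(f^*)=X-e$, and $f^*$ is bad. Moreover, $f$ is the pair of degree-$16$ nodes of $K(f^*)$, so the map $f\mapsto f^*$ is injective. Consequently, given any history, the probabilities $g$ and $b$ that the next step is good or bad satisfy $g\le b$.

**The first bound.** Let $M_j$ equal $0$ if one of the first $j$ steps is bad, and otherwise equal $2$ raised to the number of good steps among them. Keep $M_j$ constant after the sampler stops. Then
$$
\mathbb E[M_{j+1}\mid\text{history}]=M_j(1+g-b)\le M_j .
$$
Trajectories have bounded length, so the final value $M$ satisfies $\mathbb E[M]\le1$.

Suppose the output is isomorphic to $G_n$. Every connected subgraph of $G_n$ with $546$ nodes and $4640$ edges is a full copy of $G^\star$, so no step was bad. At least $t-r$ of the copies are untagged, and the last edge added to each of them was good. Thus $M\ge2^{t-r}$, and Markov's inequality gives $m(G_n)\le2^{r-t}$.

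**The second bound.** The components created by distinct good or bad steps are node-disjoint. Otherwise, the later one would contain the earlier one and have more than $4640$ edges. There are therefore at most $t$ such steps. Since $g\le b$ at every step, the expected number of good steps is at most $t/2$. Every untagged component of the output that is isomorphic to $G^\star$ was completed by a good step, and at most $r$ components contain a tagged node. ∎

### A.7 Proof of Corollary 4.6

Choose a strictly positive invariant target with $\pi(G_n)\ge1-\varepsilon$. By Theorem 4.5,
$$
\mathrm{TV}(m,\pi)\ge\pi(G_n)-m(G_n)\ge1-\varepsilon-2^{r-t}.
$$
This is positive when $r<t$ and $\varepsilon<1/2$, whereas a solution to MTB would have $m=\pi$. ∎

## B Related works

The closest work is da Silva et al. (2025), who prove that 1-WL GFlowNets are universal for trees on suitable state graphs, exhibit state graphs on which they fail, and propose look-ahead as a remedy. Later, da Silva et al. (2026b) improved expressivity by recording at each node when its degree changed, a mechanism outside Definition 4.1. The universality theorem of da Silva et al. (2026a) builds on the random node features of Abboud et al. (2021). The negative examples in these GFlowNet papers use prescribed state graphs, while Theorems 3.5 and 4.5 allow every edge order from the edgeless graph.

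Kim et al. (2025) correct GFlowNet objectives for automorphisms, and Zhao et al. (2024) show that automorphisms obstruct the equivariant prediction of a whole block of edges. By Remark 3.3, our obstruction is of a different kind. Nerem et al. (2026) prove limits on random features for computing graph invariants across sizes. They also use pendant paths as identifiers, an idea related to the leaves in Proposition 3.4.

Several of our ingredients are classical. The refinement in Section 4.1 is a version of the generalized-distance WL test of B. Zhang et al. (2023). Projective planes are well-known hard instances for refinement algorithms (McKay and Piperno, 2014). Deleting one element of a highly regular structure, so that a second deletion becomes ambiguous, is a device from the study of pseudosimilarity (Kimble et al., 1981). Finally, the gap in Theorem 3.5 is an instance of the difference between mixed and behavioural strategies under imperfect recall (Kuhn, 1953).
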